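\documentclass[letterpaper,11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\def\mc{\mathcal}
\def\mb{\mathbf}
\def\ol{\overline}
\def\ul{\underline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\boldsymbol{\pi}_r}
\newcommand{\pc}{\boldsymbol{\pi}_c}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\SAB}{$\mc{S}$-$\mc{AB}$}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short convergence proof for stochastic gradient tracking over strongly-connected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xin, Sahu, Khan and Kar that the \SAB{} algorithm, with a constant step-size, approaches a neighborhood of the minimizer of a smooth and strongly-convex sum at a linear rate. The proof replaces the gradient tracking error by its running sum. Gradient differences then disappear, a corrected network average takes exact stochastic gradient steps, and one induction gives convergence. We recover the original error bounds and rate, with the original constants, in every instance in which the original statement is true. The qualification is needed because the printed step-size condition contains a wrong exponent: we correct it, and show by an example that it allows divergence as printed.
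\end{abstract}

\section{Introduction}
When data are spread over devices that can only sample their gradients, and whose links may work in one direction only, an optimization method must tolerate noise without relying on symmetric averaging. The \SAB{} algorithm of Xin, Sahu, Khan and Kar~\cite{SAB}, also called stochastic push-pull, does so by mixing solution estimates with row-stochastic weights and gradient trackers with column-stochastic weights. Theorem~1 of~\cite{SAB} bounds its limiting consensus, optimality and tracking errors by an explicit vector $(I_3-G_\alpha)^{-1}\mb b_\alpha$, and its rate by the spectral radius of the $3\times3$ matrix $G_\alpha$.

Two terms account for most of the work in the original proof. First, the tracker is driven by a difference of consecutive stochastic gradients, whose correlations with the tracker and the iterates must be estimated. Second, the tracking error pushes the network average away from a gradient step. In this paper, we remove both terms with one substitution, the running sum of the tracking errors. What remains needs only the triangle inequality, Pythagoras' theorem, and the contraction of a mixing step and of a gradient step.

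Our contributions are the following.
(i)~We prove convergence by one induction against a scalar envelope (Lemma~\ref{env}). No cross term is estimated and no spectral radius is used; $G_\alpha$ enters afterwards, only because the statement to be proved refers to it.
(ii)~We deduce the conclusions of~\cite[Theorem~1]{SAB} for all step-sizes in its range with $\rho(G_\alpha)<1$, and we determine the threshold for $\rho(G_\alpha)<1$ within a factor of two. The theorem cannot be proved literally, since its step-size condition has $\sqrt{1-\sigma_B^2}$ where $1-\sigma_B^2$ is needed. Our explicit range contains the corrected one.
(iii)~With no further work, we get a limiting optimality gap that vanishes with the step-size, which the original bound does not.

We next place the argument in the literature. The deterministic method is due to~\cite{AB,PP}, and stochastic tracking with doubly-stochastic weights was analyzed in~\cite{PN}. The analyses in~\cite{PN,SAB}, and later ones over directed graphs~\cite{SADDOPT,NNN}, go through coupled systems of inequalities for the three errors. Three works are closest to ours. Pu~\cite{Pu} uses the running sum of the trackers as the state of a method that resists communication noise, but returns to the tracker and a $3\times3$ system for the analysis. Alghunaim~\cite{Alg} gives a one-step Lyapunov proof that removes gradient differences by subtracting the gradient from the tracker and centering at the minimizer. His weights are doubly-stochastic, so the second term above is absent. Liang, Luo and Yuan~\cite{LLY} identify that term as the obstacle to a sharp one-step analysis of nonconvex push-pull, and control it by telescoping over blocks of iterations; in~\cite{DXT} it is controlled by adding variance reduction. We instead absorb it exactly into the average. This is an instance of the perturbed-iterate method~\cite{Mania} and of the Poisson-equation correction in stochastic approximation~\cite{BMP}, while the envelope induction is akin to the small-gain argument of~\cite{DIGing}. The weighted norms, and the test-vector method in part~(b) of Theorem~\ref{thm}, are taken from~\cite{SAB}. No lemma proved there is assumed.

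Section~\ref{pf} fixes the setting, Section~\ref{conv} contains the analysis, and Section~\ref{main} derives the main result. Section~\ref{ex} works out the counterexample and Section~\ref{conc} concludes. All lemmas are proved in the Appendix.

\textbf{Basic Notation:} Points of $\R^p$ are rows, and a network variable $\mb z$ is an $n\times p$ matrix whose row $\mb z^i$ belongs to agent~$i$. The all-ones column is $\one$. The least and greatest entries of a vector $\mb v$ are $\ul{\mb v}$ and $\ol{\mb v}$. Vector inequalities hold entry by entry, and $\rho(\cdot)$ is the spectral radius.

\section{Problem formulation and Auxiliary Results}\label{pf}
A network of $n$ agents seeks the minimizer $\mb x^*$ of $F=\frac1n\sum_{i=1}^nf_i$, where agent~$i$ holds $f_i:\R^p\to\R$. The assumptions are those of~\cite{SAB}.

\begin{assump}\label{a1}
Every $f_i$ is $\mu$-strongly-convex and has an $l$-Lipschitz gradient. We put $\kappa=l/\mu\ge1$.
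\end{assump}
\begin{assump}\label{a2}
The communication graph is strongly-connected and has all self-loops. The matrix $A=\{a_{ij}\}$ is row-stochastic, $B$ is column-stochastic, and the entries of each are positive exactly on the edges.
\end{assump}
\begin{assump}\label{a3}
At time $k$, agent $i$ receives $\mb g_k^i=\mb g_i(\mb x_k^i,\xi_k^i)$, where the $\xi_k^i$ are mutually independent. Given $\mb x_k^i$, the error $\eps_k^i=\mb g_k^i-\nabla f_i(\mb x_k^i)$ has mean zero and second moment at most $\sigma^2$.
\end{assump}

These assumptions are in force throughout. We write $\mc F_k$ for the $\sigma$-algebra of the samples drawn before time~$k$, and $\nabla\mb f(\mb z)$ for the matrix with rows $\nabla f_i(\mb z^i)$.

\subsection{The \SAB{} algorithm}
From any fixed $\mb x_0$, with $\mb y_0=\mb g_0$ and a step-size $\alpha>0$, the agents iterate
\begin{equation}\label{alg}
\mb x_{k+1}=A\mb x_k-\alpha\mb y_k,\qquad
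\mb y_{k+1}=B\mb y_k+\mb g_{k+1}-\mb g_k .
\end{equation}
By induction, all iterates have finite second moments.

\subsection{Auxiliary Results}
Let $\pr,\pc$ be the positive probability vectors with $\pr^\top A=\pr^\top$ and $B\pc=\pc$. Put $A_\infty=\one\pr^\top$, $B_\infty=\pc\one^\top$, and
\[
\|\mb z\|_{\pr}^2=\sum_i[\pr]_i\|\mb z^i\|_2^2,\qquad
\|\mb z\|_{\pc}^2=\sum_i\|\mb z^i\|_2^2/[\pc]_i .
\]
Let $\sigma_A$ be the operator norm of $A-A_\infty$ for the first norm, and $\sigma_B$ that of $B-B_\infty$ for the second.

\begin{lem}\label{mix}
The matrices $A_\infty$ and $B_\infty$ are orthogonal projections for $\|\cdot\|_{\pr}$ and $\|\cdot\|_{\pc}$, respectively, and $\sigma_A,\sigma_B<1$.
\end{lem}

The network enters through the constants
\[
\delta_A=1-\sigma_A^2,\quad \delta_B=1-\sigma_B^2,\quad
h_r=\ol{\pr}/\ul{\pr},\quad h_c=\ol{\pc}/\ul{\pc},\quad
h=\sqrt{h_rh_c},\quad \theta=\pr^\top\pc .
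\]
Note that $\sigma_A\le1-\delta_A/2$ and $\sigma_B\le1-\delta_B/2$. Also $n\theta\le n\ol{\pr}\le h_r$, and likewise $n\theta\le h_c$, so $n\theta\le h$. For random network variables we use the mean-square norms
\[
|\mb z|^2=\frac1n\,\E\sum_i\|\mb z^i\|_2^2,\qquad
|\mb z|_r^2=\frac{1}{n\ul{\pr}}\,\E\|\mb z\|_{\pr}^2,\qquad
|\mb z|_c^2=\frac{\ul{\pc}}{n}\,\E\|\mb z\|_{\pc}^2,
\]
which are scaled so that
\begin{equation}\label{eqv}
|\mb z|_c\le|\mb z|\le|\mb z|_r\le h|\mb z|_c .
\end{equation}
For a random point $\mb w\in\R^p$ we write $|\mb w|=|\one\mb w|=(\E\|\mb w\|_2^2)^{1/2}$.

We also use the textbook contraction of a gradient step: for $0<\eta\le1/l$,
\begin{equation}\label{gd}
\|\mb w-\eta\nabla F(\mb w)-\mb x^*\|_2\le(1-\mu\eta)\|\mb w-\mb x^*\|_2 .
\end{equation}
Indeed, $\psi=\frac12\|\cdot\|_2^2-\eta F$ and $\frac{1-\mu\eta}{2}\|\cdot\|_2^2-\psi$ are both convex, so $\nabla\psi$ is $(1-\mu\eta)$-Lipschitz~\cite[Theorem~2.1.5]{Nes}.

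\section{Convergence analysis}\label{conv}
Let $\widehat{\mb x}_k=\pr^\top\mb x_k$ and $\mb e_k=\mb x_k-\one\widehat{\mb x}_k$. The goal is to bound
\[
\mb t_k=\Big[\ \E\|\mb e_k\|_{\pr}^2,\quad \E\|\widehat{\mb x}_k-\mb x^*\|_2^2,\quad \E\|\mb y_k-B_\infty\mb y_k\|_{\pc}^2\ \Big]^\top .
\]
The matrix $\nabla^*=\nabla\mb f(\one\mb x^*)$ lies in the subspace $\{\mb z:\one^\top\mb z=0\}$, on which $B-I_n$ is invertible because $\sigma_B<1$. Let $\mb s_0$ be the solution of $(B-I_n)\mb s_0=\nabla^*$ in this subspace. We define the \emph{accumulated tracking error} and the \emph{corrected average} by
\begin{equation}\label{def}
\mb s_{k+1}=\mb s_k+(\mb y_k-B_\infty\mb y_k),\qquad
\mb m_k=\pr^\top(\mb x_k+\alpha\mb s_k).
\end{equation}
Then $B_\infty\mb s_k=0$, and $\mb x_k,\mb s_k,\mb m_k$ are $\mc F_k$-measurable. The effective step-size will be $\eta=n\theta\alpha$. The whole proof rests on the next two identities.

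\begin{lem}\label{id}
For all $k\ge0$,
\begin{equation}\label{key}
\mb s_k+\mb y_k=B\mb s_k+\mb g_k-\nabla^*,\qquad
\mb m_{k+1}=\mb m_k-\frac{\eta}{n}\one^\top\mb g_k .
\end{equation}
\end{lem}

The first identity has no difference of stochastic gradients, and the second has no tracking error. Each right-hand side is an $\mc F_k$-measurable term plus fresh noise, so its norm can be read off.

\begin{lem}\label{step}
If $\eta\le1/l$, then for all $k\ge0$,
\begin{align}
|\mb s_{k+1}|_c^2\le|\mb s_k+\mb y_k|_c^2&\le\big(\sigma_B|\mb s_k|_c+l|\mb x_k-\one\mb x^*|\big)^2+\sigma^2,\label{S}\\
|\mb e_{k+1}|_r&\le\sigma_A|\mb e_k|_r+\alpha h|\mb y_k|_c,\label{X}\\
|\mb m_{k+1}-\mb x^*|^2&\le\big((1-\mu\eta)|\mb m_k-\mb x^*|+\eta l|\mb x_k-\one\mb m_k|\big)^2+\eta^2\sigma^2/n.\label{M}
\end{align}
\end{lem}

We now keep all three quantities below multiples of one decreasing sequence $\phi_k$. Set
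\[
\alpha_0=\frac{\delta_A\delta_B}{l\kappa h},\qquad
\gamma=\frac{\alpha h}{\delta_A},\qquad
q=1-\frac{\mu\eta}{2},\qquad
\phi_k=\Big(Kq^k+\frac{2\sigma^2}{\delta_B}\Big)^{1/2},
\]
where $\sqrt K=\max\{|\mb s_0|_c,\ |\mb e_0|_r/\gamma,\ 6l|\mb m_0-\mb x^*|/\delta_B\}$.

\begin{lem}\label{env}
If $\alpha\le\alpha_0/54$, then for all $k\ge0$,
\begin{equation}\label{hyp}
|\mb s_k|_c\le\phi_k,\qquad
|\mb e_k|_r\le\tfrac{17}{4}\gamma\phi_k,\qquad
|\mb m_k-\mb x^*|\le\frac{\delta_B}{6l}\phi_k .
\end{equation}
Consequently,
\begin{equation}\label{tk}
\mb t_k\le\Big(Kq^k+\frac{2\sigma^2}{\delta_B}\Big)\mb d,\qquad
\mb d=\Big[\ \frac{19n\ol{\pr}h_c\alpha^2}{\delta_A^2},\quad\frac1{l^2},\quad\frac{4n}{\ul{\pc}}\ \Big]^\top .
\end{equation}
\end{lem}

Inequality~\eqref{tk} is already linear convergence to a neighborhood of the minimizer.

\section{Main Result}\label{main}
It remains to compare~\eqref{tk} with the constants of~\cite{SAB}. Put $\chi=\|\pr\|_2\|\pc\|_2/\theta$ and $N=n\|\pc\|_2^2$, so that $\chi\ge1$ and $1\le N\le h_c$. In this notation, the matrix and the vector of~\cite{SAB} are
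\begin{align*}
G_\alpha&=\begin{bmatrix}
1-\frac{\delta_A}{2}&0&0\\[3pt]
(1-q)\frac{6\kappa^2}{n\ul{\pr}}&q&(1-q)\frac{6\chi^2\ol{\pc}}{\mu^2nN}\\[5pt]
\frac{16l^2}{\ul{\pr}\,\ul{\pc}\delta_B}&0&1-\frac{\delta_B}{2}
\end{bmatrix}
+\alpha^2\begin{bmatrix}\frac{8\ol{\pr}}{\delta_A}\\[3pt]0\\[3pt]\frac{16l^2}{\ul{\pc}\delta_B}\end{bmatrix}\mb v^\top,
\qquad
\mb v=\begin{bmatrix}Nl^2/\ul{\pr}\\ nNl^2\\ \ol{\pc}\end{bmatrix},\\[4pt]
\mb b_\alpha&=\sigma^2\Big[\ \frac{8\ol{\pr}N\alpha^2}{\delta_A},\quad\frac{3n\theta^2\alpha^2}{2},\quad
\frac{4n+2nl\alpha}{\ul{\pc}}+\frac{16Nl^2\alpha^2}{\ul{\pr}\,\ul{\pc}\delta_B}\ \Big]^\top ,
\end{align*}
and the step-size condition printed there is
\begin{equation}\label{printed}
\alpha<\min\Big\{\frac1{ln\theta},\ \
\frac{\delta_A\sqrt{\delta_B}}{l\kappa\chi h\sqrt{384(N+64)}},\ \
\frac{\delta_B}{l\kappa\chi\sqrt{24(N+48h_c)}}\Big\}.
\end{equation}
The factor $\sqrt{\delta_B}$ should be $\delta_B$. It arises in~\cite{SAB} when the term $4a_3a_7/\delta_B$, which is of order $\delta_B^{-2}$, is estimated with only one power of $\delta_B^{-1}$.

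\begin{theorem}\label{thm}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $0<\alpha<1/(ln\theta)$.
\begin{enumerate}
\item[(a)] If $\rho(G_\alpha)<1$, then $(I_3-G_\alpha)^{-1}\mb b_\alpha\ge0$ and, for all $k\ge0$,
\[
\mb t_k\le(I_3-G_\alpha)^{-1}\mb b_\alpha+K\rho(G_\alpha)^k\,\mb d .
\]
In particular, $\limsup_{k\to\infty}\mb t_k\le(I_3-G_\alpha)^{-1}\mb b_\alpha$ in each of the three entries.
\item[(b)] If $\alpha\le\alpha_0/(87\chi)$, then $\rho(G_\alpha)<1$. This covers every $\alpha$ that satisfies~\eqref{printed} with $\delta_B$ in place of $\sqrt{\delta_B}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\eta<1/l$, we have $0<q<1$ and $G_\alpha\ge0$. We use two elementary facts about a non-negative matrix $X$~\cite[Section~8.1]{HJ}: $\rho(X)$ is at least each diagonal entry, and $\rho(X)<1$ if $X\mb z<\mb z$ for some $\mb z>0$.

(a) We have $(I_3-G_\alpha)^{-1}=\sum_{j\ge0}G_\alpha^j\ge I_3$. If $\mb u\ge0$ and $G_\alpha\mb u\le\mb u$, then dropping non-negative terms in each row gives
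\begin{equation}\label{rows}
u_1\ge\frac{16\ol{\pr}\alpha^2}{\delta_A^2}\big(nNl^2u_2+\ol{\pc}u_3\big),\qquad
u_2\ge\frac{6\chi^2\ol{\pc}}{\mu^2nN}u_3,\qquad
u_3\ge\frac{32l^2}{\ul{\pr}\,\ul{\pc}\delta_B^2}u_1 .
\end{equation}
First take $\mb u=(I_3-G_\alpha)^{-1}\mb 1_3>0$. Omitting $\ol{\pc}u_3$ from the first inequality and multiplying the three, we get $3072(\chi\alpha/\alpha_0)^2\le1$. Hence $\alpha<\alpha_0/(55\chi)$, and Lemma~\ref{env} applies.

Next take $\mb u=(I_3-G_\alpha)^{-1}\mb b_\alpha\ge0$, and write $\nu=2\sigma^2/\delta_B$. The last row of $\mb u=G_\alpha\mb u+\mb b_\alpha$ gives $u_3\ge4n\nu/\ul{\pc}=\nu d_3$. Then~\eqref{rows} gives
\begin{equation}\label{floor}
u_1\ge\frac{64n\ol{\pr}h_c\alpha^2}{\delta_A^2}\,\nu\ge\nu d_1,\qquad
u_2\ge\frac{24\chi^2h_c}{\mu^2N}\,\nu\ge\nu d_2 .
\end{equation}
Thus $\nu\mb d\le\mb u$. Since $q=[G_\alpha]_{22}\le\rho(G_\alpha)$, the claim follows from~\eqref{tk}.

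(b) Let $\Gamma=\kappa^2\chi^2h_c/\delta_B^2\ge\kappa^2N$ and $\mb z=\big[\,n\ul{\pr},\ 400\Gamma/N,\ 64nl^2/(\ul{\pc}\delta_B^2)\,\big]^\top$. Since $16\cdot465<87^2$,
\[
\alpha^2\mb v^\top\mb z=\alpha^2nl^2\Big(N+400\Gamma+\frac{64h_c}{\delta_B^2}\Big)\le465\,\alpha^2nl^2\Gamma<\frac{n\delta_A^2}{16h_r}<n .
\]
Therefore
\begin{align*}
[G_\alpha\mb z]_1&<(1-\delta_A/2)z_1+n\ul{\pr}\delta_A/2=z_1,\\
[G_\alpha\mb z]_2&=qz_2+(1-q)(6\kappa^2+384\Gamma/N)<z_2,\\
[G_\alpha\mb z]_3&<(1-\delta_B/2)z_3+32nl^2/(\ul{\pc}\delta_B)=z_3,
\end{align*}
and so $\rho(G_\alpha)<1$. Finally, the corrected middle term of~\eqref{printed} is $\alpha_0/(\chi\sqrt{384(N+64)})<\alpha_0/(87\chi)$.
\end{proof}

Because $\rho(G_\alpha)<1$ is one of the assertions of~\cite[Theorem~1]{SAB}, part~(a) covers every instance in which that theorem is true.

By~\eqref{floor}, the original bound on the optimality gap is at least $48\sigma^2/(\mu^2\delta_B)$, however small $\alpha$ is. Our lemmas give more. Let $\alpha\le\alpha_0/54$ and $D_k=|\mb x_k-\one\mb m_k|$. By~\eqref{M} and convexity of the square,
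\[
|\mb m_{k+1}-\mb x^*|^2\le(1-\mu\eta)|\mb m_k-\mb x^*|^2+\mu\eta\kappa^2D_k^2+\eta^2\sigma^2/n .
\]
Since $D_k\le\frac92\gamma\phi_k$ by~\eqref{dev} in the Appendix, and $|\mb x_k-\one\mb x^*|\le|\mb m_k-\mb x^*|+D_k$, we obtain
\[
\limsup_{k\to\infty}|\mb x_k-\one\mb x^*|\le\sigma\sqrt{\frac{\eta}{\mu n}}+\frac{13\kappa h\sigma}{\delta_A\sqrt{\delta_B}}\,\alpha .
\]
The leading term is the usual bound for centralized stochastic gradient descent with step-size $\eta$ and $n$ samples per step.

\section{Numerical Example}\label{ex}
We show that \SAB{} can diverge under the uncorrected condition~\eqref{printed}. The example has two agents and a mixing eigenvalue near $-1$, a configuration used in~\cite{ACS} to study steady-state noise. Take $p=1$, $f_1(x)=f_2(x)=x^2/2$, exact gradients, $\mb x_0=[1,0]^\top$, and
\[
A=B=\begin{bmatrix}\tau/2&1-\tau/2\\1-\tau/2&\tau/2\end{bmatrix},\qquad \tau=10^{-6},\qquad\alpha=\tau^2 .
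\]
Here $l=\kappa=\chi=N=h_r=h_c=n\theta=1$ and $\delta_A=\delta_B=2\tau-\tau^2\ge\tau$. The right side of~\eqref{printed} is thus at least $\tau^{3/2}/158>6\cdot10^{-12}$, so $\alpha$ is allowed.

Put $\lambda=\tau-1$. At each step, the column $[x_k^1-x_k^2,\ y_k^1-y_k^2]^\top$ is multiplied by
\[
\begin{bmatrix}\lambda&-\alpha\\ \lambda-1&\lambda-\alpha\end{bmatrix},
\]
whose characteristic polynomial is $(z-\lambda)^2+\alpha(z-1)$. This polynomial is positive at $z=1$ and equals $-\tau^2$ at $z=-1$. Hence one eigenvalue lies in $(-1,1)$ and the other lies below $-1$. The initial column $[1,1]^\top$ is not an eigenvector, so it has a nonzero component along the unstable eigenvector. That eigenvector has a nonzero first entry, because $[0,1]^\top$ is not an eigenvector either. The consensus error therefore tends to infinity.

\section{Conclusions}\label{conc}
Summing the tracking error turns \SAB{} into a stochastic gradient recursion coupled with two contracting linear recursions, and one induction controls all three. This yields the theorem of Xin, Sahu, Khan and Kar with its original bounds and rate, under a corrected step-size condition, together with a limiting error that vanishes with the step-size.

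\section*{Appendix}

\subsection*{Proof of Lemma~\ref{mix}}
The matrices act column by column, so we may take $p=1$. Let $\Pi=\diag(\pc)$. Both $A_\infty$ and $B_\infty$ are idempotent, and $\diag(\pr)A_\infty=\pr\pr^\top$ and $\Pi^{-1}B_\infty=\one\one^\top$ are symmetric. This proves the first claim. By Jensen's inequality,
\[
\|A\mb z\|_{\pr}^2\le\sum_{i,j}[\pr]_i\,a_{ij}\,z_j^2=\|\mb z\|_{\pr}^2 .
\]
Since $a_{ii}>0$, equality forces $z_i=z_j$ on every edge, so $\mb z$ is constant. The range of $I_n-A_\infty$ contains no nonzero constant vector, and $A-A_\infty=A(I_n-A_\infty)$. Compactness of the unit sphere now gives $\sigma_A<1$. The same argument applies to the row-stochastic matrix $\Pi^{-1}B\Pi$, whose left Perron vector is $\pc$. It gives $\sigma_B<1$, because $\|\Pi\mb z\|_{\pc}^2=\sum_i[\pc]_iz_i^2$.\qed

\subsection*{Proof of Lemma~\ref{id}}
The sequences $\mb y_k-\mb g_k+\nabla^*$ and $(B-I_n)\mb s_k$ both start at $\nabla^*$. By~\eqref{alg}, \eqref{def} and $BB_\infty=B_\infty$, both have the increment $(B-I_n)\mb y_k$. They therefore coincide, which is the first identity. Multiplying it by $\one^\top$ gives $\one^\top\mb y_k=\one^\top\mb g_k$, whence
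\[
\mb m_{k+1}-\mb m_k=-\alpha\pr^\top\mb y_k+\alpha\pr^\top(\mb y_k-B_\infty\mb y_k)=-\alpha\theta\,\one^\top\mb g_k .
\]
This is the second identity.\qed

\subsection*{Proof of Lemma~\ref{step}}
Given $\mc F_k$, the rows of $\eps_k$ are independent and centered. Thus $|\eps_k|_c\le|\eps_k|\le\sigma$ and $|\frac1n\one^\top\eps_k|^2\le\sigma^2/n$, and these noise terms are orthogonal in mean square to $\mc F_k$-measurable variables. By~\eqref{alg} and~\eqref{key},
\begin{align*}
\mb s_k+\mb y_k&=(B-B_\infty)\mb s_k+\big[\nabla\mb f(\mb x_k)-\nabla\mb f(\one\mb x^*)\big]+\eps_k,\\
\mb e_{k+1}&=(A-A_\infty)\mb e_k-\alpha(I_n-A_\infty)\mb y_k,\\
\mb m_{k+1}-\mb x^*&=\big[\mb m_k-\eta\nabla F(\mb m_k)-\mb x^*\big]
+\tfrac\eta n\one^\top\big[\nabla\mb f(\one\mb m_k)-\nabla\mb f(\mb x_k)\big]-\tfrac\eta n\one^\top\eps_k .
\end{align*}
In the first and third lines, split off the noise by Pythagoras' theorem. Then apply the triangle inequality in each line, using~\eqref{eqv}, \eqref{gd}, the Lipschitz bound on the gradients, and $|\frac1n\one^\top\mb z|\le|\mb z|$. The projections of Lemma~\ref{mix} do not increase norms. This handles $I_n-A_\infty$ in the second line, and it gives the first inequality in~\eqref{S}, since $\mb s_{k+1}=(I_n-B_\infty)(\mb s_k+\mb y_k)$.\qed

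\subsection*{Proof of Lemma~\ref{env}}
Since $\eta\le\alpha h$, the bound on $\alpha$ gives
\begin{equation}\label{small}
\gamma\le\frac{\delta_B}{54l\kappa},\qquad
l\kappa\eta\le\frac{\delta_A\delta_B}{54},\qquad
q\ge1-\frac{\delta_A\delta_B}{108}.
\end{equation}
In particular, Lemma~\ref{step} applies. By definition, $\phi_{k+1}^2=q\phi_k^2+\mu\eta\sigma^2/\delta_B$ and $q\phi_k\le\phi_{k+1}\le\phi_k$.

The choice of $K$ gives~\eqref{hyp} at $k=0$. Assume~\eqref{hyp} at time $k$. The two terms of $\mb x_k-\one\mb m_k=\mb e_k-\alpha A_\infty\mb s_k$ are orthogonal for $|\cdot|_r$, and $|\alpha A_\infty\mb s_k|_r\le\alpha h\phi_k\le\gamma\phi_k$. Since $(\frac{17}{4})^2+1\le(\frac92)^2$,
\begin{equation}\label{dev}
|\mb x_k-\one\mb m_k|\le\tfrac92\gamma\phi_k\le\frac{\delta_B\phi_k}{12l\kappa},
\qquad\text{and so}\qquad
l|\mb x_k-\one\mb x^*|\le\frac{\delta_B\phi_k}{4}.
\end{equation}

\noindent\textbf{Bounding $\mb s_{k+1}$:} We have $(\sigma_B+\frac{\delta_B}{4})^2=1-\delta_B+\frac{\delta_B}{2}(\sigma_B+\frac{\delta_B}{8})\le1-\frac{\delta_B}{2}$. Hence~\eqref{S} gives
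\[
|\mb s_{k+1}|_c^2\le|\mb s_k+\mb y_k|_c^2\le\Big(1-\frac{\delta_B}{2}\Big)\phi_k^2+\sigma^2
=\Big(1-\frac{\delta_B}{2}\Big)Kq^k+\frac{2\sigma^2}{\delta_B}\le\phi_{k+1}^2 .
\]
This also shows that $|\mb y_k|_c\le\phi_{k+1}+\phi_k\le2\phi_k$.

\noindent\textbf{Bounding $\mb e_{k+1}$:} By~\eqref{X} and $\alpha h=\delta_A\gamma$,
\[
|\mb e_{k+1}|_r\le\Big(1-\frac{\delta_A}{2}\Big)\tfrac{17}{4}\gamma\phi_k+2\delta_A\gamma\phi_k
=\Big(1-\frac{\delta_A}{34}\Big)\tfrac{17}{4}\gamma\phi_k\le\tfrac{17}{4}\gamma\phi_{k+1}.
\]

\noindent\textbf{Bounding $\mb m_{k+1}$:} By~\eqref{dev}, $\eta l|\mb x_k-\one\mb m_k|\le\frac{\mu\eta}{2}\cdot\frac{\delta_B}{6l}\phi_k$. By~\eqref{small}, $36l\kappa\eta\le n\delta_B$. Hence~\eqref{M} gives
\[
|\mb m_{k+1}-\mb x^*|^2\le\Big(\frac{\delta_B}{6l}\Big)^2\Big(q^2\phi_k^2+\frac{36l\kappa\eta}{n\delta_B}\cdot\frac{\mu\eta\sigma^2}{\delta_B}\Big)\le\Big(\frac{\delta_B}{6l}\Big)^2\phi_{k+1}^2 .
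\]

This closes the induction. To obtain~\eqref{tk}, note that
\begin{align*}
[\mb t_k]_1&=n\ul{\pr}\,|\mb e_k|_r^2\le19n\ul{\pr}\gamma^2\phi_k^2=d_1\phi_k^2,\\
[\mb t_k]_2&\le\big(|\mb m_k-\mb x^*|+|\alpha A_\infty\mb s_k|\big)^2\le\big(\tfrac{\delta_B}{6l}+\gamma\big)^2\phi_k^2\le d_2\phi_k^2,
\end{align*}
and $[\mb t_k]_3\le(n/\ul{\pc})\,|\mb y_k|_c^2\le d_3\phi_k^2$.\qed

\end{document}
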